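\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\xhdr}[1]{\vspace{1mm}\noindent\textbf{#1}}
\newcommand{\CBwLC}{\texttt{CBwLC}}
\newcommand{\myAlg}{\texttt{LagrangeCBwLC}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathtt{Opt}}
\newcommand{\OPTLP}{\mathtt{Opt}_{\mathtt{LP}}}
\newcommand{\rew}{\mathtt{Rew}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\RegP}{\mathbf{Reg}_{\mathsf{Prim}}}
\newcommand{\RegD}{\mathbf{Reg}_{\mathsf{Dual}}}

\title{Contextual Bandits with Packing and Covering Constraints:\\
A Short Analysis without Strong Duality}
\author{Claude}
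\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Slivkins, Zhou, Sankararaman and Foster on
\emph{contextual bandits with linear constraints} (\CBwLC). The theorem turns
regret bounds for arbitrary primal and dual algorithms into high-probability
bounds on regret and constraint violation. We prove both of its parts in about
a page, for the same algorithm, parameters and assumptions. The only outside
fact we use is the Azuma--Hoeffding inequality. Approximate saddle points,
strong duality and optimal multipliers do not appear: Slater's condition enters
through one convex combination. The proof also removes a factor of
$T/(\zeta B)$ from the violation bound, where $T$ is the time horizon, $B$ is
the budget and $\zeta$ is the Slater margin.
\end{abstract}

\section{Introduction}

\xhdr{Our scope.}
In \CBwLC, each arm played by a contextual bandit algorithm yields a reward and
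consumes or replenishes several resources. The total consumption of each
resource should end up below a budget (packing) or above it (covering).
\citet{SZSF}, henceforth SZSF, solve this problem with \myAlg, a repeated game
between two regret minimizers. Their main theorem is a black-box reduction. If
the two players have combined normalized regret $R$, then regret and constraint
violations are $O(\frac{T}{\zeta B}R)$ under Slater's condition with margin
$\zeta$, and $O(\sqrt{TR})$ without it. We are concerned with the proof of this
theorem.

\xhdr{Our contributions.}
We derive the theorem from two inequalities between the total reward $\rew$,
the largest constraint violation $V$, and the benchmark $\OPT$. Let $\kappa$ be
the weight of the constraints in the payoffs of the game. Up to regret and
concentration terms,
\begin{equation}\label{eq:idea}
 \OPT+\kappa V\;\le\;\rew\;\le\;\OPT+\tfrac{\kappa}{2}V .
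\end{equation}
The left inequality is obtained by adding the definitions of primal and dual
regret. It suffices for the $O(\sqrt{TR})$ bound. The right inequality holds
because a violation can be \emph{repaid}. Playing the Slater solution for
$\kappa V/2$ extra rounds would restore feasibility, and each extra round raises
the benchmark by at most $1$. So a violation costs twice as much as it can earn,
and $V$ must be small. The repayment is only a device in the analysis; formally,
it is a convex combination (Lemma~\ref{lem:repay}).

This argument gives $V\le 2R$ in place of $V\le O(\frac{T}{\zeta B}R)$. The same
factor is then saved in the regret of the variant with zero constraint
violation.

\subsection{Additional background and related work}

\xhdr{The original proof.}
\myAlg{} extends the framework of \citet{ISSS}. SZSF show that its average play
is an approximate saddle point of the expected Lagrangian. They convert this into
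a joint bound on reward and violation, following \citet{ABDLW}. To separate the
two, they invoke strong duality, bound the norm of an optimal multiplier, and
analyze a perturbed linear program. This takes up their Section~4 and
Appendix~B.

\xhdr{Shorter arguments for related algorithms.}
Adding primal and dual regret to get the left side of \eqref{eq:idea} is a known
step \citep{MJY,EMP,DWYWJ,ZJ}. The last three papers then bound the violation by
the duality results in \citet[Theorems 3.60 and 8.42]{Beck}. \citet{CCMRG} are
closest to our setting. They use black-box regret minimizers, add a recovery
phase, and rely on strong duality over a bounded set of multipliers. The most
direct version of the right side of \eqref{eq:idea} that we know applies
concentration to the Lagrangian at an optimal multiplier, as \citet{YBL} do for
constrained MDPs. Combining it with the known step above gives the shortest proof
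that we can assemble from these analyses. The three proofs compare as follows.

\begin{center}
\begin{tabular}{lccc}
\toprule
Ingredient & SZSF & Via a multiplier & Here\\
\midrule
Primal/dual regret and concentration & yes & yes & yes\\
Approximate saddle points & yes & no & no\\
Value function of a perturbed program & yes & no & no\\
Strong duality, with the dual optimum attained & yes & yes & no\\
Norm bound for the optimal multiplier & yes & yes & no\\
Convex combination with the Slater solution & no & no & yes\\
\bottomrule
\end{tabular}
\end{center}

The convex combination takes about as much space as the norm bound alone. The
net saving over the multiplier route is therefore the duality theorem, which is
the one step there that needs a separation argument.

Other analyses control the dual variables through adaptive regret \citep{BCC} or
Lyapunov functions \citep{SS,YLL}. They cover settings that we do not, but they
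need different algorithms or stronger regret assumptions, so they do not yield
the theorem considered here.

\xhdr{Exact penalties.}
As a fact about convex programs, Lemma~\ref{lem:repay} is classical. It is an
exact-penalty bound of the kind due to Eremin and \citet{Zangwill}; see
\citet{Burke} for the history. Restoring feasibility by moving toward a Slater
point is also an old device \citep{Robinson}. For packing constraints it amounts
to scaling a solution down, as in \citet{ADL}. SZSF use such a mixture in their
Appendix~C, to bound the cost of tightening the budgets. Our contribution is to
apply it to the policies actually played, and to show that it then replaces all
the optimization theory in the proof.

\subsection{Organization}
Sections~\ref{sec:prelims} and~\ref{sec:alg} recall the model, the algorithm and
the theorem. Section~\ref{sec:analysis} contains the proof. The rest is not
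needed for it: Section~\ref{sec:CB} recovers the application to regression
oracles, and Appendix~\ref{app:zero} treats zero constraint violation.

\section{Model and preliminaries}\label{sec:prelims}

\xhdr{The problem.}
An instance has $K$ arms, $T\ge2$ rounds, $d$ resources, a budget $B\in(0,T]$,
and a sign $\sigma_i$ for each resource: $+1$ for packing and $-1$ for covering.
In round $t$, nature draws a context $x_t$ and an outcome matrix $\mathbf M_t$.
The pairs $(x_t,\mathbf M_t)$ are i.i.d. The matrix lists a reward
$r_t(a)\in[0,1]$ and consumptions $c_{t,i}(a)\in[-1,1]$ for every arm $a$. The
algorithm sees $x_t$, picks an arm $a_t$, and observes the outcome of that arm.
We keep the two normalizations of SZSF: all budgets equal $B$, and one resource,
\emph{time}, is always consumed at rate $B/T$.

It is convenient to work with the \emph{excess}
$g_{t,i}(a):=\sigma_i\,(c_{t,i}(a)-B/T)\in[-2,2]$. Total reward and constraint
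violations are
\[
 \rew:=\sum_{t\in[T]}r_t(a_t),\qquad
 V_i:=\sum_{t\in[T]}g_{t,i}(a_t),\qquad
 V:=\max_{i\in[d]}V_i .
\]
The excess of the time resource is identically zero, so $V\ge0$. The benchmark
$\OPT$ is the supremum of $\E[\rew]$ over all algorithms with $\E[V_i]\le0$ for
every $i$.

\xhdr{Additional notation.}
Let $\Pi$ be the set of policies, i.e., measurable maps from contexts to arms.
Let $\Delta_\Pi$ and $\Delta_d$ be the sets of distributions over policies and
over resources, and let $e_i\in\Delta_d$ be the $i$-th unit vector. For
$D\in\Delta_\Pi$, put
\[
 r(D):=\E[r_t(\pi(x_t))],\qquad g_i(D):=\E[g_{t,i}(\pi(x_t))],
\]
where $\pi\sim D$ is independent of $(x_t,\mathbf M_t)$. Both are linear in $D$.
We identify a policy with the point mass on it, and drop the index $i$ to denote
vectors in $\mathbb R^d$.

Let $\mH_t$ be generated by the algorithm's random seed and the first $t$ pairs
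$(x_s,\mathbf M_s)$. Given $\mH_{t-1}$, the arm $a_t$ is a function of $x_t$. Thus
$a_t=\pi_t(x_t)$ for a policy $\pi_t$ that is determined by $\mH_{t-1}$.

\xhdr{Linear relaxation.}
For $\zeta\in[0,1)$, call $D$ \emph{$\zeta$-feasible} if $g_i(D)\le-\zeta B/T$ for
every resource $i$ other than time. \emph{Feasible} means $0$-feasible, and
\emph{Slater's condition} says that some $D$ is $\zeta$-feasible with $\zeta>0$.
We assume throughout that a feasible $D$ exists, and define
\[
 \OPTLP:=\sup\{r(D):\ D\text{ is feasible}\}\in[0,1].
\]
Then $\OPT\le T\cdot\OPTLP$. Indeed, take any algorithm allowed in the benchmark,
and let $D$ be the law of its policy in a uniformly random round. We have
$T\,r(D)=\E[\rew]$ and $T\,g_i(D)=\E[V_i]\le0$.

\xhdr{Concentration.}
We use the Azuma--Hoeffding inequality \citep[Lemma~A.7]{CBL}. If
$Y_1,\dots,Y_T$ are adapted to a filtration $(\mathcal F_t)$ and take values in an
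interval of length $\ell$, then for all $s>0$,
\begin{equation}\label{eq:azuma}
 \Pr\Big[\sum_t\big(Y_t-\E[Y_t\mid\mathcal F_{t-1}]\big)>s\Big]
 \le\exp\Big(-\frac{2s^2}{T\ell^2}\Big).
\end{equation}

\section{The Lagrangian framework and its guarantees}\label{sec:alg}

\myAlg{} has a parameter $\eta$; write $\kappa:=\eta\,T/B$. In round $t$, a dual
algorithm chooses $\lambda_t\in\Delta_d$ based on the past. A primal algorithm then
sees $(x_t,\lambda_t)$ and chooses $a_t$. Both observe the outcome. The primal
algorithm gains, and the dual algorithm pays, the amount $\Lag_t(a_t,\lambda_t)$,
where
\[
 \Lag_t(a,\lambda)
 :=r_t(a)+\eta\sum_{i\in[d]}\sigma_i\lambda_i\big(1-\tfrac TB\,c_{t,i}(a)\big)
 \;=\;r_t(a)-\kappa\,\langle\lambda,g_t(a)\rangle .
\]
For $D\in\Delta_\Pi$ and $\lambda\in\mathbb R^d_+$, let
$\Lag_t(D,\lambda):=\E_{\pi\sim D}[\Lag_t(\pi(x_t),\lambda)]$. Its expectation is
\[
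 \Lag(D,\lambda):=r(D)-\kappa\,\langle\lambda,g(D)\rangle .
\]

\xhdr{Primal/dual regret.}
The regrets of the two players are
\begin{align*}
 \RegP&:=\max_{\pi\in\Pi}\sum_t\Lag_t(\pi(x_t),\lambda_t)-\sum_t\Lag_t(a_t,\lambda_t),\\
 \RegD&:=\sum_t\Lag_t(a_t,\lambda_t)-\min_{i\in[d]}\sum_t\Lag_t(a_t,e_i).
\end{align*}
Fix $\delta\in(0,1)$ and let $C:=5\kappa\sqrt{T\ln(dT/\delta)}$. Our only
assumption on the players is that, for some number $R>0$,
\begin{equation}\label{eq:assn}
 \Pr\big[\,\RegP+\RegD+2C\le\kappa R\,\big]\ge1-\delta .
\end{equation}
The combined regret bound $R(T,\delta)$ of SZSF satisfies \eqref{eq:assn} by
definition. Here $C$ is their concentration term, with its unspecified absolute
constant set to $5$.

\xhdr{The guarantees.}
The following is the main theorem of SZSF (their Section~3), with explicit
constants and a sharper violation bound in part (a).

\begin{theorem}\label{thm:main}
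Suppose that some distribution is $\zeta$-feasible, $\zeta\in[0,1)$, and that
\eqref{eq:assn} holds. Each of the following holds with probability at least
$1-2\delta$.
\begin{itemize}
\item[(a)] If $\zeta>0$ and $\eta=2/\zeta$, then
 \ $\OPT-\rew\le\frac{2T}{\zeta B}\,R$ \ and \ $V\le2R$.
\item[(b)] If $\eta=\frac BT\sqrt{T/R}$, then
 \ $\OPT-\rew\le\sqrt{TR}$ \ and \ $V\le2\sqrt{TR}$.
\end{itemize}
\end{theorem}

Since $\zeta B\le T$, part (a) implies the original bound
$\max(\OPT-\rew,\,V)\le O(\frac{T}{\zeta B}R)$.

\section{Analysis of \myAlg}\label{sec:analysis}

We compare the primal algorithm with one distribution, chosen before the run. Fix
a feasible $D^*$ with $T\,r(D^*)\ge T\cdot\OPTLP-C/4$; the supremum need not be
attained. Let
\[
 \RegP^*:=\sum_t\Lag_t(D^*,\lambda_t)-\sum_t\Lag_t(a_t,\lambda_t)\;\le\;\RegP .
\]
We first prove a statement about realized regret, which holds for any two
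players.

\begin{theorem}\label{thm:detailed}
Let $\kappa\ge1$. With probability at least $1-\delta$,
\begin{equation}\label{eq:lower}
 T\cdot\OPTLP-\rew+\kappa V\;\le\;\RegP^*+\RegD+C .
\end{equation}
If some distribution is $\zeta$-feasible, $\zeta>0$, and $\eta\ge2/\zeta$, then on
the same event
\begin{equation}\label{eq:upper}
 \rew-\tfrac\kappa2V\;\le\;T\cdot\OPTLP+C .
\end{equation}
\end{theorem}

\subsection{Repaying a violation (for the proof of Theorem~\ref{thm:detailed})}

\begin{lemma}\label{lem:repay}
Suppose $\widehat D$ is $\zeta$-feasible, $\zeta>0$, and $\eta\ge2/\zeta$. Then for
every $D\in\Delta_\Pi$ there is a resource $i$ with $\Lag(D,e_i/2)\le\OPTLP$.
\end{lemma}

\begin{proof}
Let $i$ maximize $g_i(D)$, and let $u:=\frac\kappa2\,g_i(D)$. The time resource
shows that $u\ge0$. Each non-time resource $j$ has $\frac\kappa2\,g_j(D)\le u$ and
$\frac\kappa2\,g_j(\widehat D)\le-\eta\zeta/2\le-1$. Hence the mixture
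$(D+u\widehat D)/(1+u)$ is feasible, and
\[
 r(D)\;\le\;r(D)+u\,r(\widehat D)\;\le\;(1+u)\,\OPTLP\;\le\;\OPTLP+u .
\]
This is the claim, because $\Lag(D,e_i/2)=r(D)-u$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:detailed}}

\xhdr{Step 1 (concentration).}
With probability at least $1-\delta$, the following $d+1$ inequalities hold:
\begin{align}
 \sum_t\Lag_t(D^*,\lambda_t)&\ge\sum_t\Lag(D^*,\lambda_t)-\tfrac34C,
   \label{eq:conc1}\\
 \sum_t\Lag_t(a_t,e_i/2)&\le\sum_t\Lag(\pi_t,e_i/2)+\tfrac34C
   \qquad\text{for all }i\in[d].\label{eq:conc2}
\end{align}
Indeed, in each of them the $t$-th term on the right is the expectation of the
$t$-th term on the left given $\mH_{t-1}$. The terms lie in an interval of length
$1+4\kappa\le5\kappa$. By \eqref{eq:azuma}, each inequality fails with probability
at most $\delta/(dT)$, and $d+1\le dT$. We work on this event from now on.

\xhdr{Step 2 (adding the regrets).}
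Since $\sum_t\Lag_t(a_t,e_i)=\rew-\kappa V_i$, the definitions give
\[
 \RegP^*+\RegD=\sum_t\Lag_t(D^*,\lambda_t)-\rew+\kappa V .
\]
As $D^*$ is feasible, $\Lag(D^*,\lambda_t)\ge r(D^*)$ for all $t$. By
\eqref{eq:conc1}, the sum on the right is at least
$T\,r(D^*)-\frac34C\ge T\cdot\OPTLP-C$. This proves \eqref{eq:lower}.

\xhdr{Step 3 (repayment).}
Let $\overline D$ be the average of the point masses on $\pi_1,\dots,\pi_T$, and let
$i$ be the resource that Lemma~\ref{lem:repay} gives for $\overline D$. By
$V\ge V_i$, \eqref{eq:conc2} and linearity,
\[
 \rew-\tfrac\kappa2V\;\le\;\sum_t\Lag_t(a_t,e_i/2)
 \;\le\;T\,\Lag(\overline D,e_i/2)+C\;\le\;T\cdot\OPTLP+C .
\]
This proves \eqref{eq:upper}.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

In part (a), $\kappa=\frac{2T}{\zeta B}\ge1$. In part (b), $\kappa=\sqrt{T/R}$. If
$R>T$ then (b) is trivial, as $\OPT-\rew\le T$ and $V\le2T$. So assume $\kappa\ge1$
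in both parts.

With probability at least $1-2\delta$, the events in \eqref{eq:assn} and
Theorem~\ref{thm:detailed} both hold. Since $V\ge0$ and $\OPT\le T\cdot\OPTLP$,
inequality \eqref{eq:lower} gives $\OPT-\rew\le\kappa R$. This is the regret bound
in both parts.

For the violation in (a), add \eqref{eq:lower} and \eqref{eq:upper} to get
$\frac\kappa2V\le\kappa R$. For (b), use $\rew\le T$ and $\OPTLP\ge0$ in
\eqref{eq:lower} to get $V\le R+T/\kappa\le2\sqrt{TR}$.\qed

\begin{remark}
Both $\overline D$ and $i$ in Step 3 depend on the whole run. This causes no
difficulty: Lemma~\ref{lem:repay} is deterministic, and \eqref{eq:conc2} covers all
resources at once. In particular, we never need concentration for
$\sum_t\Lag_t(\overline D,\lambda_t)$, which arises in the saddle-point argument and
whose terms are not adapted.
\end{remark}

\begin{remark}
SZSF already obtain an $O(R)$ bound on the \emph{expected} violation of the average
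play. Their extra factor $T/(\zeta B)$ enters when they pass to the realized
violation. The proof above works with the realized violation throughout.
\end{remark}

\section{Application to regression oracles}\label{sec:CB}

For completeness, we derive the principal application of Theorem~\ref{thm:main}.
The algorithm is that of SZSF, up to the tuning of $\gamma$ below. The argument is
the standard analysis of inverse gap weighting \citep{AL,FR}, and we claim no
novelty for it.

\xhdr{The algorithm.}
There are $d+1$ online regression oracles. In each round, they predict the mean
reward (in $[0,1]$) and the mean consumptions (in $[-1,1]$) of each arm given $x_t$.
The \emph{error} of an oracle is the sum, over all rounds, of the squared difference
between its prediction and the true mean at $(x_t,a_t)$. We assume that each oracle
has error at most $U$ with probability at least $1-\delta/(d+1)$.

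Let $\widehat y_t(a)$ be the result of substituting the predictions into
$\Lag_t(a,\lambda_t)$. The primal algorithm draws $a_t$ from the distribution
\[
 p_t(a)=\frac{1}{b_t+\gamma\,\big(\max_{a'}\widehat y_t(a')-\widehat y_t(a)\big)},
\]
where $b_t>0$ makes the probabilities sum to $1$. The dual algorithm is Hedge. For
costs in an interval of length $\ell$, its regret is always at most
$\ell\sqrt{(T/2)\ln d}$ \citep[Theorem~2.2]{CBL}.

\begin{theorem}\label{thm:CB}
Let $W:=(d+1)U+5\ln(1/\delta)$ and $\gamma:=\kappa^{-1}\sqrt{KT/W}$. Suppose some
distribution is $\zeta$-feasible. For this algorithm, conclusions (a) and (b) of
Theorem~\ref{thm:main} hold with probability at least $1-4\delta$, where%
\footnote{The corresponding bound in Section~5 of SZSF does not display the
dependence on $K$. We keep it explicit.}
\[
 R=2\sqrt{KTW}+25\sqrt{T\ln(dT/\delta)} .
\]
\end{theorem}

\begin{proof}
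As before, we may assume $\kappa\ge1$. Section~\ref{sec:analysis} uses
\eqref{eq:assn} only with $\RegP^*$ in place of $\RegP$, and Hedge gives
$\RegD\le C$. So it suffices to show that $\RegP^*\le2\kappa\sqrt{KTW}+2C$ with
probability at least $1-3\delta$.

Let $\E_t$ condition on the earlier rounds and on $(x_t,\lambda_t)$, but not on the
draw of $a_t$. Put $y_t(a):=\E_t[\Lag_t(a,\lambda_t)]$ and
$\varepsilon_t:=y_t-\widehat y_t$. Fix an arm $a$ and let
$w:=\mathbf 1\{a_t=a\}/p_t(a)-1$, so that $\E_t[w^2]\le1/p_t(a)$. The function
$\widehat y_t+1/(\gamma p_t)$ is constant across arms. Therefore
\begin{align*}
 \widehat y_t(a)-\E_t[\widehat y_t(a_t)]&=\frac K\gamma-\frac1{\gamma\,p_t(a)},\\
 \varepsilon_t(a)-\E_t[\varepsilon_t(a_t)]=\E_t[w\,\varepsilon_t(a_t)]
  &\le\frac1{\gamma\,p_t(a)}+\frac\gamma4\,\E_t[\varepsilon_t(a_t)^2],
\end{align*}
where the second line uses AM--GM. Add the two lines, average over $a=\pi(x_t)$ with
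$\pi\sim D^*$, and sum over $t$. By \eqref{eq:azuma} with $\ell=10\kappa$, with
probability at least $1-\delta$,
\begin{equation}\label{eq:igw}
 \RegP^*\le\frac{KT}\gamma+\frac\gamma4\sum_t\E_t[\varepsilon_t(a_t)^2]+2C .
\end{equation}

The number $\varepsilon_t(a_t)$ is a linear combination of the $d+1$ prediction
errors, and the squares of the coefficients sum to at most $2\kappa^2$. By
Cauchy--Schwarz, $\sum_t\varepsilon_t(a_t)^2\le2\kappa^2(d+1)U$ with probability at
least $1-\delta$. Also $|\varepsilon_t|\le3\kappa$, so
$Z_t:=\varepsilon_t(a_t)^2/(9\kappa^2)$ lies in $[0,1]$. Since $e^{-z}\le1-z/2$ on
$[0,1]$, we have $\E_t[\exp(\frac12\E_t[Z_t]-Z_t)]\le1$. Multiplying over rounds and
applying Markov's inequality gives $\sum_t\E_t[Z_t]\le2\sum_tZ_t+2\ln(1/\delta)$ with
probability at least $1-\delta$. On these events, the sum in \eqref{eq:igw} is at most
$4\kappa^2W$. The choice of $\gamma$ completes the proof.
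\end{proof}

\section{Conclusions and open questions}

The guarantees for \myAlg{} follow from an identity for the sum of the two regrets, a
convex combination, and the Azuma--Hoeffding inequality. Like the original theorem,
part (a) needs a known margin $\zeta$ in order to set $\eta$. It would be interesting
to find an equally short black-box analysis when the margin is unknown.

\appendix
\section{Zero constraint violation}\label{app:zero}

Violations can be eliminated by tightening the constraints, as in \citet{MJY} and in
Appendix~C of SZSF. The latter obtains regret $O\big((\frac{T}{\zeta B})^2R\big)$ when
$32\,TR\le(\zeta B)^2$. The bound $V\le2R$ allows a smaller tightening, which improves
both the regret and the condition on the budget.

\begin{theorem}
Suppose $\widehat D$ is $\zeta$-feasible, $\zeta>0$, and $4R\le\zeta B$. Run \myAlg{}
with $\eta=4/\zeta$, replacing $g_{t,i}$ by $g_{t,i}+2R/T$ in the payoffs for every
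non-time resource $i$. Assume \eqref{eq:assn} for these payoffs. Then, with probability
at least $1-2\delta$, all original constraints satisfy $V_i\le0$, and
$\OPT-\rew\le\frac{6T}{\zeta B}R$.
\end{theorem}

\begin{proof}
The proof of Theorem~\ref{thm:detailed} uses two facts about the values of the
excesses: they lie in an interval of length $4$, and the excess of time is zero. Both
survive the shift, since $2R/T\le1/2$. After the shift, $\widehat D$ is
$(\zeta/2)$-feasible, so both \eqref{eq:lower} and \eqref{eq:upper} apply. Let $\OPTLP'$
be the value of the shifted program. As in the proof of Theorem~\ref{thm:main}(a), with
probability at least $1-2\delta$,
\[
 T\cdot\OPTLP'-\rew\le\tfrac{4T}{\zeta B}R
 \qquad\text{and}\qquad
 V_i+2R\le2R\quad\text{for every non-time resource }i .
\]
Finally, let $\theta:=2R/(\zeta B)\le1/2$. If $D$ is feasible for the original program,
then $(1-\theta)D+\theta\widehat D$ is feasible for the shifted one. Hence
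$\OPT\le T\cdot\OPTLP\le T\cdot\OPTLP'+\theta T$, and the regret bound follows.
\end{proof}

\end{document}
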